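# Gradient Descent Reaches the Measure-Zero Solutions of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters with which a transformer recognizes PARITY or FIRST with a fixed margin at all lengths form a set of measure zero. Kövér et al. (2026) conclude that these functions are unlearnable. We ask whether the set of initializations that training *carries to* such parameters also has measure zero, and show that it need not. For PARITY, MAJORITY, and every non-constant function of finitely many bits, we construct input encodings and prove that gradient descent on a finite training set, started anywhere in an open set, converges to a transformer whose output is exactly correct at every length. For FIRST, six training strings suffice, and the range of lengths handled correctly grows exponentially with training time. The mechanism is sensitivity itself: under layer normalization, similar strings with opposite labels force every error term that would dominate on long inputs to vanish.

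## 1 Introduction

A transformer with bounded positional encodings and Lipschitz components reacts to one flipped bit out of $N$ by $O(1/N)$ (Hahn, 2020). Layer normalization with $\epsilon=0$ removes this obstacle (Chiang and Cholak, 2022), but the resulting solutions are brittle (Hahn and Rofin, 2024). Kövér et al. (2026) turn brittleness into a statement about volume: the parameters that recognize PARITY, sparse parities, or FIRST with a margin form a null set. They infer unlearnability, noting that a Bayesian posterior inherits the null sets of its prior.

Gradient descent does not inherit null sets, since fitting even one example exactly is already a null condition. But the null set at issue is defined by infinitely many conditions, at lengths that training never sees. This leaves a natural question:

> *For a finite training set, is the basin of attraction of the all-length solutions also null?*

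We show that the basin can contain an open set, for each of the functions above and for MAJORITY (Table 1). All weights are trained jointly, the labels are $\pm1$, and no chain of thought is used.

| Function | Layers | Heads | Width | Positional encoding | Training set | Lengths solved after $j$ steps |
|---|---|---|---|---|---|---|
| FIRST | 1 | 1 | 3 | marks position 1 | six strings | $e^{\Omega(j)}$ |
| non-constant $m$-sparse | 1 | $\ge1$ | $\ge\max(2^m,m+2)$ | marks the $m$ positions | finite | $j^{\Omega(1)}$ |
| MAJORITY | 1 | $\ge1$ | $\ge4$ | none | finite | $j^{\Omega(1)}$ |
| PARITY | 2 | $\ge2$ | $\ge9$ | bounded, depends on $N$ | finite | $j^{\Omega(1)}$ |

*Table 1. In each row the solutions have measure zero and their basin has positive measure.*

We begin with FIRST, where the mechanism is explicit (§3). Our main result (§4) rests on a notion of *rigid solution*, near which finitely many training equations imply correctness on all strings. To our knowledge, it gives the first proof that gradient descent on finite data can produce, with positive probability and without chain of thought, a transformer that computes PARITY at all lengths. The result is local, and we do not claim that this probability is large.

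## 2 Preliminaries

Norms of vectors are Euclidean. Constants $c,C>0$ may change between lines and never depend on the input string.

### 2.1 Boolean Functions

Strings $x=x_1\cdots x_N$ are binary, and labels are $f(x)\in\{\pm1\}$. PARITY is $+1$ when the number of ones is even, MAJORITY when ones outnumber zeros, and FIRST when $x_1=1$. An **$m$-sparse** function depends only on fixed positions $n_1<\dots<n_m$. Its domain $X_f$ consists of the strings with $N\ge n_m$. For PARITY and MAJORITY, $X_f=\{0,1\}^*$.

### 2.2 Transformers

We use the architecture of Kövér et al. (2026), with $L$ layers, $H$ heads and width $D$. Put $x_{N+1}=\mathrm{eos}$ and $y_n^0=e(x_n)+p(n)$. Let $P$ be the orthogonal projection onto $U=\mathbf 1^\perp\subset\mathbb R^D$. A layer maps $(y_n)$ to $(y_n')$ by

$$c_n=\sum_{\text{heads}}\sum_{n'}\operatorname{softmax}_{n'}\big((Ky_{n'})^\top Qy_n\big)Vy_{n'},\qquad d_n=y_n+\nu(c_n),\qquad y_n'=\frac{Pd_n}{\sqrt{\|Pd_n\|^2/D+\epsilon}},$$

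where $\nu(c)=W_2\operatorname{ReLU}(W_1c+\phi_1)+\phi_2$ and all matrices are $D\times D$. The last layer is evaluated only at eos, and the output is $T(\theta,x)=w^\top y^L_{N+1}+\omega$. Unless stated otherwise, $\epsilon=0$. With $u(\theta,x)=Pd^L_{N+1}$, we then have

$$T(\theta,x)=\sqrt D\,\frac{w^\top u(\theta,x)}{\|u(\theta,x)\|}+\omega. \tag{1}$$

The vector $\theta$ contains all matrices, biases and read-out weights. The encodings $e,p$ are fixed and bounded. For PARITY only, we depart from Kövér et al. by letting $p$ depend on $N$, as Chiang and Cholak (2022) do. Recognition with **margin** $\xi>0$ means $f(x)T(\theta,x)\ge\xi$.

**Remark 2.1.** In every setting of Table 1, the parameters that recognize $f$ with a margin on all of $X_f$ form a null set. Appendix A checks this with a variant of the bias perturbation of Kövér et al.

### 2.3 Training

Let $\mathrm{err}\colon\mathbb R\to[0,\infty)$ be real analytic and vanish exactly at $1$. The main example is the squared loss $(z-1)^2$. For a finite set $S\subset X_f$, put

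$$\mathcal L_S(\theta)=\sum_{x\in S}\mathrm{err}\big(f(x)T(\theta,x)\big),\qquad \theta_{j+1}=\theta_j-\eta\nabla\mathcal L_S(\theta_j).$$

Rescaling the read-out in our constructions allows any other positive zero. This covers label-smoothed cross-entropy, after subtracting its minimum.

**Definition 2.2.** An architecture **learns $f$ exactly** if there is a finite $S_0\subset X_f$ with the following property. For every finite $S$ with $S_0\subseteq S\subset X_f$, there are a non-empty open set $\mathcal W$ and $\eta_0>0$ such that, for all $\theta_0\in\mathcal W$ and $0<\eta\le\eta_0$, the iterates converge to some $\theta_\infty$ with
$$T(\theta_\infty,x)=f(x)\qquad\text{for all }x\in X_f.$$

### 2.4 Label Cones

By (1), an output of $\sigma\in\{\pm1\}$ places $u(\theta,x)$ in the **label cone**

$$\mathcal C_\sigma(\theta)=\{u\in U: D(w^\top u)^2=(\sigma-\omega)^2\|u\|^2\}.$$

Both cones are closed and invariant under scaling. If $\omega\ne0$, then

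$$\mathcal C_+(\theta)\cap\mathcal C_-(\theta)=\{0\}. \tag{2}$$

Thus a vector that is approached by both positive and negative examples must be zero.

## 3 Warm-up: FIRST from Six Strings

**Theorem 3.1.** Let $L=H=1$, $D=3$ and $S=\{0,1,00,01,10,11\}$, and train on FIRST with the squared loss. There are encodings, a non-empty open set $\mathcal W$, and $c,\eta_0,\epsilon_0>0$ such that the following holds for $\theta_0\in\mathcal W$, $0<\eta\le\eta_0$ and $0\le\epsilon\le\epsilon_0$. The iterate $\theta_j$ recognizes FIRST with margin $1/2$ at all lengths

$$1\le N\le c\min\{e^{c\eta j},\ \epsilon^{-1/2}\}.$$

If $\epsilon=0$, the iterates converge to a transformer that outputs FIRST exactly at every length.

In the relevant region of parameter space, $u(\theta,x)$ is a positive multiple of $r_{x_1}+k_0a_0+k_1a_1$, where $k_b$ counts the symbol $b$ after position 1. Any non-zero $a_b$ eventually drowns out the first bit. However, equal outputs on $0$ and $0b$ force $a_b$ to be parallel to $r_0$, and equal outputs on $1$ and $1b$ force it to be parallel to $r_1$. Hence $a_b=0$. The full proof is in Appendix C.

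The dependence on $\epsilon$ is optimal for one layer on any compact parameter set. A bit flip changes $u$ by $O(1/N)$ and normalization is $\epsilon^{-1/2}$-Lipschitz, so a fixed margin requires $N=O(\epsilon^{-1/2})$.

## 4 Rigid Solutions

Not every solution is determined by finite data. Chiang and Cholak (2022) obtain a margin by arranging $u(x)=g(x)v$, where $v$ is fixed and $g(x)$ is a small score of the correct sign. Adding a small multiple of $v$ to the last bias preserves every output on a given finite set, yet misclassifies long strings. We need solutions with no such flat direction.

Suppose that no ReLU pre-activation vanishes at $\theta^*$, on any string. The **frozen model** replaces each ReLU by the identity or by zero, according to its state at $(\theta^*,x)$. Write $\tilde u(\theta,x)$ for its version of $u(\theta,x)$.

**Definition 4.1.** Such a $\theta^*$ is a **rigid solution** for $f$ if $\omega^*<-1$, $T(\theta^*,\cdot)=f$ on $X_f$, and the following hold on some closed ball $\mathcal B$ centered at $\theta^*$.

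- **(R1)** Each $\tilde u(\cdot,x)$ is real analytic on a neighborhood of $\mathcal B$.
- **(R2)** Each $u(\cdot,x)$ is $C$-Lipschitz on $\mathcal B$, and $\|u(\theta^*,x)\|\ge c(N+1)^{-2}$.
- **(R3)** If $\theta\in\mathcal B$ satisfies
$$\tilde u(\theta,x)\in\mathcal C_{f(x)}(\theta)\quad\text{for all }x\in X_f, \tag{3}$$
then, on every string, no ReLU has changed state and
$$\|u(\theta,x)-u(\theta^*,x)\|\le C\|\theta-\theta^*\|\,\|u(\theta^*,x)\|.$$

The substance lies in (R3). It bounds the *relative* error uniformly in $N$, although $u(\theta^*,x)$ can be arbitrarily small.

**Rigid solutions attract gradient descent.** Condition (3) is an infinite system of analytic equations. By Noetherianity, finitely many of them imply the rest, and these supply the training set (Appendix D).

**Lemma 4.2.** If an architecture has a rigid solution for $f$, then it learns $f$ exactly. Moreover, for each admissible $S$ there are $c,\gamma>0$ such that $\theta_j$ has margin $1/2$ on all strings with $N+1\le c(\eta j)^\gamma$.

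**One sensitive pair pins down a layer.** For sparse functions and MAJORITY, we place two oppositely labeled inputs on the same linear piece of the MLP. By (2), the leading error on that piece vanishes. The conclusion then propagates across each ReLU whose outgoing weight avoids the label cones (Appendix E).

**Proposition 4.3.** Non-constant $m$-sparse functions and MAJORITY have rigid solutions of the sizes in Table 1.

**PARITY needs two orders of cancellation.** Here our signal has size $N^{-2}$, and the ReLU breakpoints at every position must stay accurate to within $O(1/N)$. We expand the frozen model around a continuum limit and apply (2) at orders $1$ and $1/N$ (Appendix F).

**Proposition 4.4.** PARITY has a rigid solution for $L=2$, $H\ge2$ and $D\ge9$.

Together these statements give the main result.

**Theorem 4.5.** There are bounded encodings with which

1. one layer with $H\ge1$ and $D\ge\max(2^m,m+2)$ learns every non-constant function of $m$ given positions exactly;
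2. one layer with $H\ge1$, $D\ge4$ and $p=0$ learns MAJORITY exactly;
3. two layers with $H\ge2$ and $D\ge9$ learn PARITY exactly.

The encodings in part 1 depend only on the positions, not on the function or on $N$. The rate of Lemma 4.2 holds in all three cases.

## 5 Implications

**Corollary 5.1.** In each case of Theorem 4.5, draw $\theta_0$ from an everywhere positive density, such as a Gaussian. There are a finite training set, a step size and $q>0$ such that, with probability at least $q$:

- training converges to a transformer that recognizes $f$ with margin $1$ at all lengths; and
- for every $N$, all lengths up to $N$ have margin $1/2$ after $\operatorname{poly}(N)$ steps.

*Proof.* Take $q=\Pr(\theta_0\in\mathcal W)$. ∎

The same holds for uniform initialization on a compact set with the rigid solution in its interior. Neither $q$ nor the training set depends on $N$, while the volume of solutions at length $N$ tends to zero. Since Theorem 4.5 holds at all large widths, it includes the regime in which Kövér et al. rule out PARITY, sparse parities and dictators. Their statement about random parameters therefore does not extend to the outcome of gradient training.

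## 6 Discussion

**How does this compare with other guarantees?** X. Huang et al. (2025) prove length generalization for an idealized learner, on a class that excludes PARITY. Henry et al. (2026) treat risk minimization and guess-and-check at fixed precision. Analyses of gradient training cover sparse XOR at a fixed length (Han and Ghoshdastidar, 2025), and parity or state tracking with chain of thought (Kim and Suzuki, 2025; Y. Huang et al., 2025). Those analyses give quantitative guarantees from prescribed initializations, which ours does not. Ours gives exactness at all lengths in one forward pass. Zhu and Chiang (2026) relate solution volume to length generalization and caution that optimization may concentrate on particular regions. Theorem 4.5 proves an extreme instance of this.

**Which ideas are borrowed?** Using normalization to cancel an attention denominator goes back at least to the layer-norm hash of Merrill and Sabharwal (2024); see also Shaffy et al. (2026). The three-ReLU tent in Appendix F is from Chiang and Cholak (2022). Identification of analytic systems by finitely many experiments is known in control theory (Sontag, 2002). The convergence argument follows Absil et al. (2005). The new ingredients are the use of label cones and the construction of rigid solutions.

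**What is not shown?** We do not estimate $q$, so the results are compatible with the practical difficulty of PARITY. Outside Theorem 3.1, we do not bound the size of $S_0$. The encodings are designed for the proofs, arithmetic is exact, and unsmoothed cross-entropy is not covered.

## 7 Conclusion

A null set of transformers can attract an open set of initializations under training on finitely many strings. Sensitivity, which makes the solution set thin, also supplies the equations that locate it. An unlearnability theorem for gradient descent must therefore bound the basin of the solutions, and not only their volume.

---

**Conventions for the appendices.** $E_1,\dots,E_D$ is the standard basis, and $o_1,\dots,o_{D-1}$ is an orthonormal basis of $U$. At $\theta^*$, unused heads have zero matrices, and unused neurons have zero weights and bias $-1$. An *always-active* neuron passes a bounded input through by means of a large bias, which $\phi_2$ subtracts again. Away from $\theta^*$, all parameters are free.

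## A Proof of Remark 2.1

Draw $\theta$ uniformly from a cube. Fix strings $x,x'$ of length $N$ that differ in one bit and have opposite labels. Put $\delta_n^\ell=\|y_n^\ell(x)-y_n^\ell(x')\|$, and let $\bar\delta^\ell$ be its mean over positions.

Attention scores are bounded, so $\|d_n^\ell(x)-d_n^\ell(x')\|\le C(\delta_n^{\ell-1}+\bar\delta^{\ell-1})$. Hence

$$\delta_n^\ell\le C(\delta_n^{\ell-1}+\bar\delta^{\ell-1})/\|Pd_n^\ell(x)\|.$$

The numerator does not depend on $\phi_2^\ell$. The average of $1/\|Pd_n^\ell(x)\|$ over $\phi_2^\ell$ is bounded, because $\dim U\ge2$. Since $\delta^0_{N+1}=0$ and $\bar\delta^0=O(1/N)$, induction gives $\mathbb E|T(\theta,x)-T(\theta,x')|=O(1/N)$. Markov's inequality and $N\to\infty$ show that each margin has probability zero. Now take a countable union over margins and cubes. ∎

## B A Descent Lemma

**Lemma B.1.** Let $\mathcal L$ be $C^2$ on the closed ball of radius $2R$ about $\theta^*$. Suppose that on this ball $0\le\mathcal L\le1$, the gradient and Hessian have norm at most $\Lambda$, and $\|\nabla\mathcal L\|\ge c\mathcal L^{1-a}$ for some $a\in(0,\frac12]$. Let $0<\eta\le\min(1,R)/\Lambda$ and

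$$\|\theta_0-\theta^*\|+\tfrac2{ac}\mathcal L(\theta_0)^a<R.$$

Then the iterates stay within $R$ of $\theta^*$ and converge to a zero $\theta_\infty$ of $\mathcal L$, with $\|\theta_j-\theta_\infty\|\le C(\eta j)^{-a}$. If $a=\frac12$, then $\mathcal L(\theta_j)\le e^{-c^2\eta j/2}$.

*Proof.* Write $\mathcal L_j=\mathcal L(\theta_j)$. A step from the $R$-ball stays in the $2R$-ball, so $\mathcal L_{j+1}\le\mathcal L_j-\frac\eta2\|\nabla\mathcal L(\theta_j)\|^2$. If $\mathcal L_j=0$, the iteration is stationary. Otherwise concavity gives

$$\mathcal L_j^a-\mathcal L_{j+1}^a\ge a\mathcal L_j^{a-1}(\mathcal L_j-\mathcal L_{j+1})\ge\tfrac{ac}2\|\theta_{j+1}-\theta_j\|.$$

Summing shows inductively that the iterates stay in the $R$-ball, and that the path after step $j$ has length at most $\frac2{ac}\mathcal L_j^a$. Finally, $\mathcal L_{j+1}\le\mathcal L_j-\frac{c^2\eta}2\mathcal L_j^{2-2a}$. This gives $\mathcal L_j\le2/(c^2\eta j)$ in general, and the exponential bound for $a=\frac12$. ∎

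## C Proof of Theorem 3.1

**Construction.** Set $e(0)=0$, $e(1)=E_1$, $e(\mathrm{eos})=E_2$, $p(1)=E_3$, and $p(n)=0$ for $n>1$. Define $\theta^*$ as follows.

- The score of query $y$ and key $y'$ is $(\log2)\,y_2y_1'$.
- The values are $VE_1=0$, $VE_2=o_1$, $VE_3=o_2$.
- The MLP computes $\nu(c)=c-E_2$ with three always-active neurons.

Near $\theta^*$ these neurons are active on all strings, so $\nu$ is affine. For an embedding $y$, put $a(y)=\exp((Ky)^\top QE_2)\,P(E_2+\nu(Vy))$. Let $a_b=a(e(b))$ and $r_b=a(e(b)+E_3)+a(E_2)$. Then

$$u(\theta,x)=(r_{x_1}+k_0a_0+k_1a_1)/A, \tag{4}$$

where $A\le3(N+1)$ is the softmax denominator.

At $\theta^*$ we have $a_0=a_1=0$, $r_0=o_1+o_2$ and $r_1=o_1+2o_2$. Choose $w\propto o_2$ and $\omega$ so that (1) sends $r_0$ to $-1$ and $r_1$ to $+1$. The gradient $n_b\in U$ of (1) with respect to $u$ at $r_b$ is non-zero and orthogonal to $r_b$.

**Six equations imply all the others.** Let $\mathcal R_\epsilon(\theta)\in\mathbb R^6$ list the errors $T-f$ on $S$. Suppose $\mathcal R_0(\theta)=0$ with $\theta$ near $\theta^*$. The space $U$ is a plane, and (1) is strictly monotone in the angle near $r_b$. So $r_b+a_{b'}$ is parallel to $r_b$ for all $b,b'$. As $r_0,r_1$ are independent, $a_0=a_1=0$. By (4), $T=f$ at all lengths and $\|u\|\ge c/N$.

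**The Jacobian has full rank.** At $\theta^*$, the differential of $T(bb')-T(b)$ is $n_b^\top\,\mathrm da_{b'}$. The parameters $\phi_2$ and $VE_1$ move $(a_0,a_1)$ freely in $U^2$, so these four differentials are independent. They vanish in the directions $(w,\omega)$, which move $(T(0),T(1))$ freely. Thus $\mathcal R_0$ has rank six at $\theta^*$.

**Convergence.** The map $\mathcal R_\epsilon(\theta)$ is smooth in $(\theta,\epsilon)$ near $(\theta^*,0)$. By full rank, Lemma B.1 applies with $a=\frac12$, uniformly for small $\epsilon$ and for $\theta_0$ in a small neighborhood $\mathcal W$ of $\theta^*$. For $\epsilon=0$ the limit is therefore exact.

In general, $\|\mathcal R_0(\theta_j)\|\le C\delta$ with $\delta=\epsilon+e^{-c\eta j}$. If $R$ is small, the submersion theorem gives a zero $\theta'$ of $\mathcal R_0$, near $\theta^*$ and within $C\delta$ of $\theta_j$. Now $u$ is uniformly Lipschitz in $\theta$, and $\|u(\theta',x)\|\ge c/N$. So the output at $\theta_j$ differs from $f(x)$ by $O(\delta N+\epsilon N^2)$. This is at most $1/2$ in the stated range. ∎

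## D Proof of Lemma 4.2

We use two published results.

- **Frisch (1967).** The ring of germs of real-analytic functions along a closed Euclidean ball is Noetherian.
- **Łojasiewicz (1965).** If $\mathcal L$ is real analytic near a zero $\theta^*$, then $\|\nabla\mathcal L\|\ge c|\mathcal L|^{1-a}$ near $\theta^*$, for some $c>0$ and $a\in(0,\frac12]$.

Suppose $\theta\in\mathcal B$ satisfies (3). After shrinking $\mathcal B$ once and for all, (R3) and (1) give, for every $x$,

$$\|u(\theta,x)\|\ge\tfrac12\|u(\theta^*,x)\|,\qquad |T(\theta,x)-f(x)|<|f(x)-\omega|.$$

Since $u=\tilde u$, condition (3) says $(T-\omega)^2=(f-\omega)^2$. The second inequality excludes the root $T=2\omega-f$. Hence $T(\theta,\cdot)=f$ on $X_f$.

By (R1), the functions

$$F_x(\theta)=D(w^\top\tilde u(\theta,x))^2-(f(x)-\omega)^2\|\tilde u(\theta,x)\|^2$$

are analytic near $\mathcal B$. By Frisch's theorem, the ideal they generate is already generated by $\{F_x:x\in S_0\}$ for some finite $S_0$. So these finitely many equations imply (3) on $\mathcal B$.

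Fix a finite $S\supseteq S_0$. Near $\theta^*$, the true and frozen models agree on $S$. There $\mathcal L_S$ is analytic, and each of its zeros satisfies (3). Łojasiewicz's inequality and Lemma B.1 give an open set $\mathcal W\ni\theta^*$ from which the iterates converge to such a zero.

Finally, (R2) and the lower bound on $\|u(\theta_\infty,x)\|$ give $|T(\theta_j,x)-f(x)|\le C(\eta j)^{-a}(N+1)^2$ whenever the right side is small. Take $\gamma=a/2$. ∎

## E Proof of Proposition 4.3

Write $f(x)=G(z(x))$, where $z$ ranges over an interval $I$ of integers. For sparse functions, $z=\sum_i2^{i-1}x_{n_i}$ and $I=\{0,\dots,2^m-1\}$. For MAJORITY, $z=\#1-\#0$ and $I=\mathbb Z$.

Use coordinates in the plane spanned by $o_1,o_2$. Set $w^*=\frac{\sqrt{26}}{2\sqrt D}o_2$ and $\omega^*=-\frac32$. The output is $+1$ on the rays through $(\pm1,5)$ and $-1$ on the rays through $(\pm5,1)$. The label cones meet the plane in the four corresponding lines.

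### E.1 A piecewise linear path

We construct $\psi(z)=v+zv'+\sum_jv_j\operatorname{ReLU}(\pm(z-\alpha_j))$ with three properties.

- **(a)** For $z\in I$, $\psi(z)$ lies on a ray with output $G(z)$, and $\|\psi(z)\|\ge c(1+|z|)$.
- **(b)** The breakpoints $\alpha_j$ lie in the open gaps between consecutive elements of $I$, at most one per gap. Some gap $(z_0,z_0+1)$ has no breakpoint and satisfies $G(z_0)\ne G(z_0+1)$.
- **(c)** No $v_j$ lies in a label cone.

For MAJORITY, take

$$\psi(z)=(z-\tfrac54,\ z+\tfrac14)+(0,4)\operatorname{ReLU}(z-\tfrac{13}8)+(11,3)\operatorname{ReLU}(-z-\tfrac58).$$

Then $\psi(0)=\frac14(-5,1)$ and $\psi(1)=\frac14(-1,5)$. For $z\ge2$ we have $\psi(z)=(z-\frac54)(1,5)$. For $z\le-1$ we have $\psi(z)=(-2z-\frac{13}8)(5,1)$. So (a)–(c) hold with $z_0=0$.

For a sparse function, choose $z_0$ with $G(z_0)\ne G(z_0+1)$. Start with an affine map taking admissible values at these two points. Its image is a line that misses the origin.

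Extend to the right one integer at a time. Let $t\ne0$ be the current value at the next integer $z$. One of the two admissible directions $r$ for $G(z)$ is not parallel to $t$. Add the term $2(\lambda r-t)\operatorname{ReLU}(\,\cdot-z+\frac12)$, which changes the value at $z$ to $\lambda r$. For large $\lambda$, the new coefficient has direction close to $r$ but different from it, so (c) holds. The value at $z+1$ is then also non-zero. Extend to the left in the same way. This uses $2^m-2$ breakpoints.

### E.2 The transformer

Set $e(0)=0$, $e(1)=E_1$, $e(\mathrm{eos})=E_2$ and $V=I$. Let $c$ be the attention output at eos, with coordinates $c_i$, and let $A\in[N+1,2N+1]$ be its softmax denominator.

- For MAJORITY, use $p=0$ and zero scores. Then $1/A=c_2$ and $z/A=2c_1+c_2-1$.
- For sparse functions, use $p(n_i)=E_{2+i}$, $p=0$ elsewhere, and the scores of Appendix C. Position $n$ has weight $2^{x_n}$, so $1/A=c_2$ and $z/A=\sum_i2^{i-1}(c_{2+i}-c_2)$.

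Use two always-active neurons for $1/A$ and $z/A$. For each breakpoint, use one neuron with pre-activation $\pm(z-\alpha_j)/A$. Let $\phi_2$ cancel the residual $E_2$. This fits the stated widths and defines $\theta^*$ with $u(\theta^*,x)=\psi(z(x))/A$. Thus $T(\theta^*,\cdot)=f$, and (R1) and (R2) hold.

### E.3 Rigidity

There are finitely many token embeddings. Let $\mu_x$ be the vector of their frequencies in $x$, including eos. The pre-activation of neuron $j$ is $g_j(\theta,\mu_x)$, and $\tilde u(\theta,x)=\Phi_{z(x)}(\theta,\mu_x)$. Here $\Phi_z$ uses the ReLU states belonging to $z$. These finitely many functions are analytic in $\theta$ and in $\mu$ on the closed simplex.

Let $\mu^t$ give mass $1-t$ to $e(0)$ and mass $t$ to $e(1)$. Put $\mathcal T=[0,1]$ for sparse functions and $\mathcal T=\{\frac12\}$ for MAJORITY. In both cases:

1. For all $t\in\mathcal T$ and $z\in I$, there are strings with $z(x)=z$ and $\mu_x\to\mu^t$.
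2. Every $x$ satisfies $\|\mu_x-\mu^t\|\le C\delta_x$ for some $t\in\mathcal T$, where $\delta_x=(1+|z(x)|)/(N+1)$.

Let $\theta$ be near $\theta^*$ and satisfy (3), and fix $t\in\mathcal T$. By fact 1, $\Phi_z(\theta,\mu^t)\in\mathcal C_{G(z)}(\theta)$ for every $z$. Since $\Phi_{z_0}=\Phi_{z_0+1}$, (2) gives $\Phi_{z_0}(\theta,\mu^t)=0$.

Crossing breakpoint $j$ changes $\Phi_z(\theta,\mu^t)$ by $\pm g_j(\theta,\mu^t)v_j(\theta)$, where $v_j(\theta)$ is the corresponding column of $PW_2$. Condition (c) is open, so the only multiple of $v_j(\theta)$ in a label cone is zero. Moving outward from $z_0$, we conclude that all $g_j(\theta,\mu^t)$ and all $\Phi_z(\theta,\mu^t)$ vanish. The same holds at $\theta^*$.

Let $F$ be any $g_j$ or $\Phi_z$. The function $F(\theta,\cdot)-F(\theta^*,\cdot)$ is $C\|\theta-\theta^*\|$-Lipschitz and vanishes at each $\mu^t$. By fact 2, its size at $\mu_x$ is at most $C\|\theta-\theta^*\|\delta_x$. By (a) and (b), both $|g_j(\theta^*,\mu_x)|$ and $\|u(\theta^*,x)\|$ are at least $c\delta_x$. The remaining neurons have pre-activations bounded away from zero. This proves (R3). ∎

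## F Proof of Proposition 4.4

### F.1 The transformer

Let $h=1/(N+1)$, and let $k$ be the number of **zeros** in $x$. Coordinates now refer to $o_1,\dots,o_8$. Put $\kappa_n=1$ if $n\equiv1\pmod 3$, and $\kappa_n=0$ otherwise. Define

| $n\bmod4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $a_n$ | $-1/2$ | $-1/6$ | $1/2$ | $1/6$ |
| $\varpi_n$ | 0 | 1 | 3 | 2 |

Let $M=\lceil N/3\rceil$ and $\beta_N=\log\frac{N+1-M}M\in[0,\log3]$, with $\beta_0=0$.

**Encodings.** Set $e(0)=o_1$, $e(1)=o_2$ and $e(\mathrm{eos})=o_6$. For $n\le N$, put

$$s_n=(n-a_n)h,\qquad q_n=\log\frac{1+s_n}{2-s_n}+\beta_N,\qquad p(n)=\kappa_no_3+q_no_4+\sqrt{8-\kappa_n-q_n^2}\;o_5. \tag{5}$$

Here $s_n\in(0,1)$, $|q_n|\le\log6$ and $\|y_n^0\|=3$.

For eos, let $r=h^2/\sqrt{324+h^2}$. Put $v_7=1/(1+h)$ for even $N$ and $v_7=-2/(1+h)$ for odd $N$. Set

$$v_6=-r(v_7^2+2)/2,\qquad v=\sqrt{1-v_6^2}\;o_5+v_6o_6+v_7o_7+o_8.$$

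Then $|v_6|\le1/6$ and $\|o_6+rv\|=1$. Choose $p(N+1)$ so that $y^0_{N+1}=(o_6+rv)/(1+rv_6)$. This vector has sixth coordinate $1$.

**First layer.** A uniform head averages coordinates 1 and 6, producing $kh$ and $h$. A second head has score $(y_4-2y_6)y_3'$ and value $y_3'o_3$. Write its output coordinate as $(1+s)/3$. By (5), $s=s_n$ at position $n\le N$. At eos, $s<-3/5$.

Three neurons have pre-activations $g_j=kh-s+(2-j)h/3$ for $j=1,2,3$. The MLP outputs

$$(\operatorname{ReLU}g_1-2\operatorname{ReLU}g_2+\operatorname{ReLU}g_3)\,o_7.$$

At position $n\le N$ we have $g_j=h\big(k-n+a_n+\frac{2-j}3\big)$, so

$$|g_j|\ge h(|k-n|+1)/12. \tag{6}$$

The active neurons are those with $j\le\pi$, where the **pattern** $\pi$ is $3$ for $n<k$, is $\varpi_k$ for $n=k$, and is $0$ for $n>k$. At eos, all $g_j>1/4$. The MLP output is therefore $(h/6)o_7$ if $n=k$ is odd, and zero otherwise.

**Second layer.** A uniform head averages coordinate 7. One always-active neuron copies this average to $o_7$, and the bias subtracts $\sqrt D\,o_6$. Including the contribution of eos to the average, we get

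$$u(\theta^*,x)=\sqrt D\,r\Big(\sqrt{1-v_6^2}\;o_5+v_6o_6+\zeta o_7+o_8\Big),\qquad \zeta=(1+h)v_7+\mathbf 1\{k\text{ odd}\}.$$

Here $|\zeta|=1$ if the number of ones, $N-k$, is even, and $|\zeta|=2$ otherwise. So $u_8/\|u\|$ equals $1/\sqrt3$ or $1/\sqrt6$, respectively. Choose $w^*\propto o_8$ and $\omega^*$ to send these values to $+1$ and $-1$. Then $\omega^*<-1$, and $T(\theta^*,\cdot)$ is PARITY.

At $\theta^*$, every vector entering the first normalization has norm at least $1$. Hence (R1) and (R2) hold. It remains to prove (R3).

### F.2 The frozen model as a function of a measure

A *token* is either eos or a tuple $(b,\kappa,s,\pi)\in\{0,1\}^2\times[0,1]\times\{0,1,2,3\}$. A tuple is embedded as $e(b)$ plus the vector in (5), and its neurons are frozen in pattern $\pi$. Let $\mu_x$ be the empirical measure of the $N+1$ tokens of $x$. For a signed measure $\Delta$, put $\|\Delta\|=\sup\{|\Delta(F)|:|F|,|\partial_sF|\le1\}$.

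The remaining dependence on $N$ is through $\chi_N=(\beta_N,y^0_{N+1})$. Since $Mh=\frac13+h(M-\frac{N+1}3)$ and $r=O(h^2)$,

$$\chi_N=\chi_\infty+h\chi'_{N\bmod3}+O(h^2) \tag{7}$$

for fixed vectors $\chi_\infty,\chi_0',\chi_1',\chi_2'$.

We can write $\tilde u(\theta,x)=\Phi(\theta,\chi_N,\mu_x)$, where

$$A_\mu(\tau)=\int\mathcal A(\tau,\tau')\,d\mu(\tau'),\qquad B_\mu=\int\mathcal G\big(\tau,A_\mu(\tau),A_\mu(\mathrm{eos})\big)\,d\mu(\tau),\qquad \Phi=\mathcal H\big(A_\mu(\mathrm{eos}),B_\mu\big).$$

The vector $A_\mu(\tau)$ lists the first-layer attention numerators and denominators at $\tau$. The vector $B_\mu$ lists those of the second layer at eos. The kernel $\mathcal A$ does not depend on patterns.

For every probability measure $\mu$, the attention denominators are bounded below. At $\theta^*$ the frozen MLP changes only coordinate 7, so the first normalization is also uniformly nonsingular for $\theta$ near $\theta^*$. Thus $\mathcal A,\mathcal G,\mathcal H$ are smooth in $\theta,\chi,s$ and their vector arguments. Their derivatives of each order are bounded on the ranges that occur.

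Differentiate along a segment from $\mu$ to a probability measure $\mu+\Delta$. Each derivative introduces one integration of a smooth function against $\Delta$, and hence one factor $O(\|\Delta\|)$. Taylor's theorem gives

$$\Phi(\theta,\chi,\mu+\Delta)=\Phi(\theta,\chi_\infty,\mu)+\partial_\chi\Phi\cdot(\chi-\chi_\infty)+\Delta(\Gamma_{\theta,\mu})+O\big(\|\Delta\|^2+\|\chi-\chi_\infty\|^2\big). \tag{8}$$

The $\theta$-gradient of the remainder obeys the same bound. The kernel $\Gamma_{\theta,\mu}(\tau)$ is uniformly smooth in $\theta$ and $s$. It and its $s$-derivative depend continuously on $\mu$ under weak convergence.

By the chain rule, $\Gamma_{\theta,\mu}(\tau)$ depends on the pattern of $\tau$ only through the term $\partial_B\mathcal H\cdot\mathcal G(\tau,\dots)$. Passing from pattern $j-1$ to $j$ moves the activation of neuron $j$ from $0$ to $g_j$. Integrating along this change gives

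$$\Gamma_{\theta,\mu}(b,\kappa,s,j)-\Gamma_{\theta,\mu}(b,\kappa,s,j-1)=g_j(\theta,\chi_\infty,\mu;b,\kappa,s)\,\Upsilon_j. \tag{9}$$

At $\theta^*$, the vector $\Upsilon_j$ is $o_7$ or $-2o_7$ times an average of $9\sqrt D(9+d_7^2)^{-3/2}$ over bounded values of $d_7$. So $\Upsilon_j\ne0$ on a neighborhood of $\theta^*$ that does not depend on $\mu$ or on the token.

### F.3 A continuum approximation

A **profile** is a tuple $\rho=(\rho_1,\dots,\rho_{12})$ of measurable functions $[0,1]\to[0,1]$. It describes the density of zeros in each residue class modulo 12. We give profiles the weak topology. Put $t(\rho)=\frac1{12}\sum_i\int\rho_i$, and define $\mu_\rho=\sum_i\mu_{\rho,i}$ by

$$\mu_{\rho,i}(F)=\frac1{12}\int_0^1\Big[\rho_i(s)F(0,\kappa_i,s,\pi(s))+(1-\rho_i(s))F(1,\kappa_i,s,\pi(s))\Big]ds,$$

where $\pi(s)=3$ for $s<t(\rho)$ and $\pi(s)=0$ otherwise. These measures depend continuously on $\rho$.

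Split $x$ into blocks of twelve symbols and a **tail** $\lambda$ of length $N\bmod12$. On the interval $[12(l-1)h,12lh)$ belonging to block $l$, let $\rho_{x,i}$ indicate whether the $i$-th symbol of that block is zero. On the leftover interval, of length $(|\lambda|+1)h$, let $\rho_x=0$.

**Lemma F.1.** Let $\rho=\rho_x$ and $t=t(\rho)$. Then $\|\mu_x-\mu_\rho\|=O(h)$ and

$$(\mu_x-\mu_\rho)(F)=h\big[\mathrm{Drift}_\rho(F)+\mathrm{End}_\lambda(F)+\mathrm{Cut}_x(F)\big]+O(h^2\|F\|_{C^2}),$$

where the three linear functionals have the following properties.

1. $\mathrm{Drift}_\rho$ depends continuously on $\rho$. The functional $\mathrm{End}_\lambda$ depends only on $\lambda$, and is the same for the empty tail and the tail $111$.
2. $\mathrm{Cut}_x(F)$ is a bounded linear combination of differences $F(b,\kappa,t,\pi)-F(b,\kappa,t,\pi')$.
3. Suppose that the tail has no zeros, and that the positions $k-12,\dots,k+12$ lie in full blocks and all carry the bit $b$. Then $\mathrm{Cut}_x(F)$ equals $F(b,\kappa_k,t,\varpi_k)$ plus a combination of values of $F$ at $s=t$ whose coefficients depend only on $b$ and $k\bmod3$.

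*Proof.* Let $k_0=12\lfloor k/12\rfloor$, so that $|t-k_0h|\le11h$. Provisionally assign pattern 3 to positions $n\le k_0$ and to points $s<k_0h$, and pattern 0 to all others.

The $i$-th token of a block is displaced by $(i-6-a_i)h$ from the midpoint of its interval. By the midpoint rule, the full blocks contribute $h\,\mathrm{Drift}_\rho(F)$ up to the stated error, where

$$\mathrm{Drift}_\rho(F)=\sum_i(i-6-a_i)\,\mu_{\rho,i}(\partial_sF).$$

The tail, eos and the leftover interval contribute $h\,\mathrm{End}_\lambda(F)$ up to the same error, where

$$\mathrm{End}_\lambda(F)=F(\mathrm{eos})+\sum_{i\le|\lambda|}F(\lambda_i,\kappa_i,1,0)-\frac{|\lambda|+1}{12}\sum_{i=1}^{12}F(1,\kappa_i,1,0).$$

Property 1 follows because $\kappa$ has period three.

Restoring the true patterns affects at most twelve tokens and an interval of length at most $11h$. All of these lie within $O(h)$ of $t$. Evaluating these corrections at $s=t$ defines $h\,\mathrm{Cut}_x(F)$ and gives property 2. Under the assumptions of property 3, we have $t=kh$ and

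$$\mathrm{Cut}_x(F)=F(b,\kappa_k,t,\varpi_k)-F(b,\kappa_k,t,3)+\sum_{n=k_0+1}^k\Big(J_{\kappa_n}-\frac{J_1+2J_0}3\Big),$$

where $J_\kappa=F(b,\kappa,t,3)-F(b,\kappa,t,0)$. Any three consecutive summands cancel, which proves property 3. The same comparison with only a Lipschitz bound on $F$ gives $\|\mu_x-\mu_\rho\|=O(h)$. ∎

Combining (7), (8) and Lemma F.1, with $\rho=\rho_x$, yields

$$\tilde u(\theta,x)=U_0(\theta,\rho)+h\big[U_1(\theta,\rho,\lambda)+\mathrm{Cut}_x(\Gamma_{\theta,\mu_\rho})\big]+R(\theta,x),\qquad\|R\|,\ \|\nabla_\theta R\|\le Ch^2. \tag{10}$$

Here $U_0=\Phi(\theta,\chi_\infty,\mu_\rho)$, and $U_1$ collects the $\chi'$, Drift and End terms. Both are continuous in $\rho$. Moreover, $U_1$ is the same for the empty tail and the tail $111$.

**Lemma F.2.** Fix a profile $\rho$ with $0<t(\rho)<1$, a tail $\lambda$, a bit $b$ and a residue $i$. There are strings with $N\to\infty$ and $\rho_x\to\rho$ that have tail $\lambda$, zero count $k\equiv i\pmod{12}$, and $x_n=b$ whenever $|n-k|\le12$.

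*Proof.* Step functions with values in $\{0,1\}$ approximate $\rho$ weakly. So we may start with strings of lengths $N\equiv|\lambda|\pmod{12}$ for which $\rho_x\to\rho$. Choose $k\equiv i\pmod{12}$ with $kh\to t(\rho)$. Overwrite the tail and the window around $k$. Then change $o(N)$ other bits to make the number of zeros exactly $k$. ∎

### F.4 Rigidity

Let $\theta$ be near $\theta^*$ and satisfy (3). In Steps 1–3 we take $0<t(\rho)<1$. Each conclusion extends to all profiles by continuity.

**Step 1: the constant term vanishes.** Lemma F.2 gives sequences of either label along which $\tilde u\to U_0(\theta,\rho)$. By (2), $U_0(\theta,\rho)=0$.

**Step 2: the breakpoints stay in place.** Fix $\rho$, $b$ and $i$. Apply Lemma F.2 once with the empty tail and once with the tail $111$. The two sequences have the same parity of $k$ and different parities of $N$, so their labels are opposite.

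By Step 1, (10) and Lemma F.1(3), the vector $\tilde u/h$ has the same limit along both sequences. This limit is

$$\Gamma_{\theta,\mu_\rho}(b,\kappa_i,t(\rho),\varpi_i)+\big(\text{a vector depending on }i\text{ only through }i\bmod3\big).$$

By (2), it is zero. With $i\bmod3$ fixed, $\varpi_i$ takes all four values. Hence $\Gamma_{\theta,\mu_\rho}(b,\kappa,t(\rho),\pi)$ does not depend on $\pi$, for any $b$ and $\kappa$. By Lemma F.1(2), the Cut term in (10) vanishes for every string. By (9),

$$g_j(\theta,\chi_\infty,\mu_\rho;b,\kappa,t(\rho))=0\qquad(j=1,2,3). \tag{11}$$

**Step 3: the first-order term vanishes.** For any tail $\lambda$, Lemma F.2 now gives sequences of either label along which $\tilde u/h\to U_1(\theta,\rho,\lambda)$. By (2), $U_1(\theta,\rho,\lambda)=0$.

**Step 4: uniform estimates.** We have shown that $\tilde u(\theta,x)=R(\theta,x)$ for all $x$. This also holds at $\theta^*$, which satisfies (3). By (10),

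$$\|\tilde u(\theta,x)-u(\theta^*,x)\|\le Ch^2\|\theta-\theta^*\|\le C\|\theta-\theta^*\|\,\|u(\theta^*,x)\|.$$

It remains to check that $u=\tilde u$. The function $g_j(\theta,\cdot)-g_j(\theta^*,\cdot)$ is $C\|\theta-\theta^*\|$-Lipschitz in $(\chi,\mu,s)$. By (11), it vanishes at $(\chi_\infty,\mu_{\rho_x},t(\rho_x))$. The actual argument $(\chi_N,\mu_x,s_n)$ lies within $Ch(|k-n|+1)$ of that point. By (6), none of these neurons changes state once $\mathcal B$ is small. All other pre-activations are uniformly bounded away from zero. This proves (R3). ∎
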